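# How Many Neurons Does a Long Composition Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to approximate a composition of $k$ functions by a neural network spends one subnetwork on each component. We ask whether this is necessary for the compositions studied by Liang and Srikant (2017), whose components are arbitrary maps $h:[0,1]\to[0,1]$ with $|h^{(m)}|\le m!$. We show that the dependence on $k$ can be reduced exponentially. Up to powers of $\log\log(k/\varepsilon)$, the number of neurons necessary and sufficient for uniform error $\varepsilon$ is
$$\log\frac1\varepsilon+\Big(\log k\,\log\frac1\varepsilon\Big)^{2/3},$$
provided $(\log\log k)^3\le\log(1/\varepsilon)$. The upper bound rests on a structure theorem: every such composition is a composition of $\mathcal O(\log\log k)$ piecewise analytic maps with $\mathcal O(\log^2k)$ pieces in total. For non-expansive analytic maps in higher dimensions, polylogarithmic size suffices when the image has volume bounded below, and can fail otherwise.

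## 1 Introduction

Compositional structure is a standard explanation for the success of deep networks (Poggio et al., 2017). Liang and Srikant (2017) showed that a function on $[0,1]$ with $|h^{(m)}|\le m!$ can be approximated within $\varepsilon$ by $\mathcal O(\log^2\frac1\varepsilon)$ rectifier linear units (ReLUs) and binary step units. Their Corollary 7 treats a composition of $k$ such functions, using $\mathcal O(k^2\log^2\frac1\varepsilon+\log^4\frac1\varepsilon)$ neurons. They contrast this growth in $k$ with linear combinations, whose cost does not depend on $k$.

Later work has refined the approximation of a single analytic function (E and Wang, 2018; Lai et al., 2026). For long compositions, the bounds known to us are of two kinds. One approximates every component within $\varepsilon/k$, as in Riekert (2023, Proposition 2.6), and uses at least $k$ neurons. The other ignores the components and treats the composition as a Lipschitz function, at a cost polynomial in $1/\varepsilon$ (Yarotsky, 2018). The closest work is by Sonoda et al. (2025), who study the metric entropy of $k$-fold compositions. Their general bound is at least linear in $k$. For non-expansive layers they obtain a bound independent of $k$ by compactness, and they obtain sharper bounds under strict contraction or nilpotent structure. Neither of the last two assumptions holds here.

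When $k=1/\varepsilon$, the applicable bounds are all polynomial in $1/\varepsilon$. We show that the true size is about $\log^{4/3}(1/\varepsilon)$. Our contributions are the following.

- A $k$-fold composition has an exact description by $\mathcal O(\log^2k)$ uniformly analytic pieces (Theorem 1).
- The network size stated in the abstract is sufficient (Theorem 3) and necessary (Corollary 7), up to powers of $\log\log(k/\varepsilon)$.
- Polylogarithmic size suffices in any fixed dimension if volume does not collapse (Theorem 4). It fails in the plane without this condition, and on the interval if any Lipschitz constant above one is allowed (Theorem 8).

Section 2 states the problem. Sections 3 and 4 give the upper and lower bounds, and Section 5 concludes. The remaining proofs are in the appendices.

## 2 Preliminaries and problem statement

### 2.1 Feedforward neural networks

A network is a finite sequence of units. Each unit applies $\max\{0,\cdot\}$ or $\mathbb I\{\cdot\ge0\}$ to an affine function of the inputs and the earlier units. The outputs are affine functions of the inputs and the units. The *size* is the number of units, and the weights are arbitrary reals.

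Connections may thus skip layers, as in the constructions of Liang and Srikant and in Yarotsky (2017). Forbidding this at most squares the size, up to a constant.

We use three elementary facts. The first two are the basic tools of Liang and Srikant.

- If $\beta\in\{0,1\}$ and $|y|\le Y$, then $\beta y=\max\{0,y+(2\beta-1)Y\}-\beta Y$. Multiplying a bounded number by a bit therefore costs one unit.
- The first $m$ binary digits of a number in $[0,1)$ cost $m$ units.
- One unit tests whether given bits form a prescribed pattern.

### 2.2 Problem statement

Write $\|\cdot\|$ for the supremum norm on $[0,1]$. Let $\mathcal A$ be the set of smooth $h:[0,1]\to[0,1]$ with $\|h^{(m)}\|\le m!$ for all $m\ge1$. This is the hypothesis of Liang and Srikant, imposed for every accuracy. By Taylor expansion, each $h\in\mathcal A$ is holomorphic at distance less than $1$ from $[0,1]$, and
$$|h'(z)|\le2,\quad |h''(z)|\le5\qquad\text{if }\operatorname{dist}(z,[0,1])\le\tfrac14. \tag{1}$$

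Let $\mathcal C_k=\{h_k\circ\dots\circ h_1:h_t\in\mathcal A\}$. Let $N(k,\varepsilon)$ be the least $N$ such that each $F\in\mathcal C_k$ has a network $\tilde F$ of size at most $N$ with $\|F-\tilde F\|\le\varepsilon$. We ask two questions.

1. Can $N(k,\varepsilon)$ be much smaller than both $k$ and every power of $1/\varepsilon$?
2. If so, what is its order of growth?

Throughout, $k\ge2$, $0<\varepsilon\le1/4$, logarithms are binary, and
$$K=\log k,\qquad n=\log\frac1\varepsilon,\qquad \Lambda=\log(K+n).$$
Implied constants are absolute unless stated otherwise.

## 3 Upper bounds on the approximation of compositions

### 3.1 Compositions of univariate functions

Call $g$ *regular* on an interval $J$ if it extends holomorphically to $\{z:\operatorname{dist}(z,J)<8|J|\}$ with $|g'|\le2$ there.

**Theorem 1.** *For $h_1,\dots,h_k\in\mathcal A$, the sequence can be divided into $S=\mathcal O(\log 2K)$ consecutive blocks, with compositions $G_1,\dots,G_S$, such that the following holds. The intervals $(G_{s-1}\circ\dots\circ G_1)([0,1])$, $1\le s\le S$, can be cut into $\mathcal O(K^2)$ subintervals in total, on each of which the corresponding $G_s$ is regular.*

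*Proof.* The idea is that a map with $|h'|\le1$ can be nonlinear on an interval only by shortening it. We form the blocks, bound the total nonlinearity, and divide it among the pieces. The last step is the bounded distortion argument of one-dimensional dynamics (see de Melo and van Strien, 1993).

Put $I_1=[0,1]$, $I_{t+1}=h_t(I_t)$ and $\ell_t=|I_t|$. The lengths $\ell_t$ do not increase.

*The blocks.* Suppose $\ell_t\le1/(200k)$, $x\in I_t$ and $|z-x|<8\ell_t$. While the orbits of $x$ and $z$ stay within $16\ell_t$ of each other, (1) bounds the derivative of each map between them by $1+80\ell_t$. Since $(1+80\ell_t)^k<2$, they always stay this close, and $h_k\circ\dots\circ h_t$ is regular on $I_t$. The first such $t$, if there is one, starts the last block.

From now on, consider only $t$ with $\ell_t>1/(200k)$. Define
$$\delta_t=1-\ell_{t+1}/\ell_t,\qquad \mu_t=\min_{I_t}|h_t'|.$$
Say that $t$ has *level* $j$ if $2^{-j}<\ell_t\le2^{1-j}$. Then $1\le j\le K+9$, and by telescoping
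$$\sum_{t\text{ of level }j}\delta_t\le2. \tag{2}$$

If $\mu_t<1/2$, then $\|h_t''\|\le2$ gives $|h_t'|\le3/4$ on at least an eighth of $I_t$. Hence $\delta_t\ge1/32$.

Call $t$ *critical* if $\mu_t<\ell_t/2$. A critical index has both $\delta_t\ge1/32$ and $3\ell_{t+1}\le(3\ell_t)^2$. There are therefore $\mathcal O(\log2K)$ critical indices. Each forms its own block, which by (1) needs only 32 equal pieces.

The other blocks are the maximal runs of non-critical indices. By (2), each level contains at most 64 critical indices, so it meets at most 65 runs.

*The total nonlinearity.* Set
$$B_j=\lceil4K/j\rceil,\qquad r_j=\frac{2^{-j}}{4B_j^2},$$
and note that $\sum_{j\le K+9}B_j^2=\mathcal O(K^2)$. For non-critical $t$ of level $j$, define
$$\omega_t(y)=\mu_t^{-1}\max_{|z-y|\le r_j}|h_t''(z)|,\qquad y\in I_t.$$
We claim that
$$\int_{I_t}\omega_t=\mathcal O\big(B_j^2(\delta_t+1/k)\big). \tag{3}$$
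We drop the subscripts while proving this. If $\mu<1/2$, the integral is at most $5\ell/\mu\le10\le320\delta$.

If $\mu\ge1/2$, then $h'$ has constant sign on $I$. So $\phi=1-|h'|$ is analytic and nonnegative on $I$, with $\int_I\phi=\delta\ell$. Let $p$ be its Taylor polynomial of degree $B$ at the midpoint of $I$. On the disc of radius $3\ell/4$ about the midpoint,
$$|\phi-p|+|\phi'-p'|\le\sum_{i\ge B}(i+2)^2(3\ell/4)^i=\mathcal O\big((4\ell/5)^B\big)=\mathcal O(1/k),$$
because $4\ell/5\le(4/5)^j$. This disc contains the $r$-neighbourhood of $I$. In particular, $\|p\|_{L^1(I)}=\mathcal O(\ell(\delta+1/k))$.

The $L^1$ Markov inequality (Hille et al., 1937) states that $\|q'\|_{L^1(I)}\le C_0B^2\ell^{-1}\|q\|_{L^1(I)}$ for polynomials of degree at most $B$, with $C_0$ absolute. Expanding $p'(y+w)$ in powers of $w$ gives
$$\int_I\max_{|w|\le r}|p'(y+w)|\,dy\le\sum_{i\ge0}\frac{r^i}{i!}\Big(\frac{C_0B^2}{\ell}\Big)^{i+1}\|p\|_{L^1(I)}\le \frac{C_0e^{C_0/4}B^2}{\ell}\|p\|_{L^1(I)}.$$
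This proves (3). Summing (3) with the help of (2), we obtain $\sum_t\int_{I_t}\omega_t=\mathcal O(K^2)$.

*The pieces.* Consider a run starting at index $a$. Each of its maps is a homeomorphism from $I_t$ onto $I_{t+1}$. For an interval $J\subset I_a$, let $J_t$ be its image in $I_t$. We cut $I_a$ so that every piece satisfies
$$|J_t|\le \frac{r_j}{37}\ \text{ whenever $t$ has level }j,\qquad\quad \sum_t\int_{J_t}\omega_t\le\frac1{72}, \tag{4}$$
where $t$ ranges over the run.

For the first condition, take the first index $t$ of each level $j$ in the run, cut $I_t$ into $296B_j^2$ equal parts, and pull the cuts back to $I_a$. Later images are no longer than these parts. For the second condition, the sum is a non-atomic measure of $J$, so a number of cuts at most 72 times its total mass suffices. All runs together have $\mathcal O(K^2)$ pieces.

*Regularity.* Fix a piece $J$ and a point $x\in J$. Let $U$ be the open disc of radius $9|J|$ about $x$. Put $g_t=h_{t-1}\circ\dots\circ h_a$, with $g_a$ the identity. We show by induction that $g_t$ is holomorphic on $U$ and that
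$$\tfrac12\le|g_t'(z)/g_t'(x)|\le2\qquad(z\in U).$$

If this holds for $t$, then $|J_t|\ge|g_t'(x)||J|/2$. So $g_t(U)$ lies in the disc of radius $36|J_t|$ about $g_t(x)$. By (4), that disc is within $r_j$ of every point of $J_t$. Thus $g_{t+1}$ is holomorphic on $U$, and
$$\left|\frac{h_t'(g_t(z))}{h_t'(g_t(x))}-1\right|\le36|J_t|\min_{J_t}\omega_t\le36\int_{J_t}\omega_t.$$
These bounds sum to at most $1/2$. By the chain rule, $|g_{t+1}'(z)/g_{t+1}'(x)|$ lies in $[1/2,e^{1/2}]$, which completes the induction. Since $|g_t'(x)|\le1$, the block is regular on $J$. ∎

We next evaluate one function out of a large table. The construction combines digit-by-digit re-expansion, in the spirit of the bit-burst method (Chudnovsky and Chudnovsky, 1990), with Kronecker substitution and bit extraction (Bartlett et al., 1998). For a power series $f=\sum c_iz^i$, write $|f|_r=\sum|c_i|r^i$.

**Lemma 2.** *Let $m\ge2$, and let $f_0,\dots,f_{P-1}$ be real power series with $|f_p|_2\le34$. There is a network of size $\mathcal O((m+(Pm^2)^{1/3})\log m)$ which, given the binary digits of $p$ and of $u=\sum_{j=1}^mu_j2^{-j}$, outputs $f_p(u)+\mathcal O(2^{-m})$.*

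*Proof.* Put $e_0=m$ and $e_j=\lceil m/j\rceil$. Given a polynomial $Q=Q_0$ of degree at most $m$, let $Q_j(z)$ be $Q_{j-1}(z+u_j2^{-j})$ with all terms of degree above $e_j$ deleted. The map $E_u(Q)=Q_m(0)$ is linear in $Q$ and has three properties.

(a) *It is accurate.* The shifted polynomial has $|\cdot|_{1+2^{-j}}$ at most $|Q_{j-1}|_{1+2^{1-j}}$, which by induction is at most $|Q|_2$. At the point $\sum_{i>j}u_i2^{-i}$, the deleted terms therefore contribute at most $2^{-m-j}|Q|_2$. Hence $|E_u(Q)-Q(u)|\le2^{-m}|Q|_2$.

(b) *It is cheap.* If $c$ is the coefficient vector of $Q_{j-1}$, that of $Q_j$ is $A_jc+u_jA_j'c$ for fixed matrices $A_j,A_j'$. The total cost is $\sum_j(e_j+1)=\mathcal O(m\log m)$ units.

(c) *It has small denominators.* The polynomial $R_j(z)=Q_j(2^{-j}z)$ is a truncation of $R_{j-1}((z+u_j)/2)$. If $Q$ has integer coefficients, then $2^TE_u(Q)\in\mathbb Z$, where $T=\sum_{j<m}e_j=\mathcal O(m\log m)$.

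Let $Q^{(p)}$ be $4^mf_p$, truncated to degree $m$ and with coefficients rounded to integers. Then $y_p=2^TE_u(Q^{(p)})$ is an integer, and
$$2^{-T}4^{-m}y_p=f_p(u)+\mathcal O(2^{-m}).$$
Also $|y_p|<2^{W-1}$ for an integer $W=\mathcal O(m\log m)$.

Let $q\ge1$ be the least power of two with $q^3\ge P/m$. Split the digits of $p$ into three numbers $(\alpha,\beta,\gamma)$, where $\beta$ and $\gamma$ take $q$ values each and $\alpha$ takes at most $mq$ values. Pad the table with zeros, and set
$$Q^{\alpha\beta}=\sum_{\gamma'=0}^{q-1}2^{W\gamma'}Q^{(\alpha,\beta,\gamma')}.$$

The network first computes the indicators of all values of $\alpha$, $\beta$ and $\gamma$. For each $\beta'$, the coefficients of $Q^{\alpha\beta'}$ are linear in the indicators for $\alpha$. Multiplying them by $\mathbb I\{\beta=\beta'\}$ and summing gives $Q^{\alpha\beta}$. This takes $\mathcal O(mq)$ units.

By (b) and linearity, the network can next compute $\sum_{\gamma'}2^{W\gamma'}(y_{(\alpha,\beta,\gamma')}+2^{W-1})$. It extracts the $qW$ digits of this integer and selects the $\gamma$th group of $W$ digits, which gives $y_p$. The size is $\mathcal O(qm\log m)$. ∎

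**Theorem 3.** *For all $k$ and $\varepsilon$,*
$$N(k,\varepsilon)=\mathcal O\Big(\big(n+(Kn)^{2/3}\big)\Lambda^4\Big).$$

*Proof.* Take the blocks of Theorem 1, and let $m=\lceil n+\log S\rceil+C$ for a large integer constant $C$. Extend each block $G$ by constants outside its interval $I$. The extensions are 1-Lipschitz, so errors add under composition. It suffices to approximate each one within $\mathcal O(2^{-m})$.

If $I$ contains no multiple of $2^{-m}$, a constant will do. Otherwise, clamp the input to the convex hull of these multiples with two ReLUs, and round it down to $i2^{-m}$.

The possible $i$ fall into $P=\mathcal O(K^2)$ consecutive groups $i_p\le i\le i_p+w_p$, each corresponding to points of a single piece $J$. Let $\nu_p\ge1$ be the least power of two exceeding $w_p$, and set
$$u=(i-i_p)/\nu_p,\qquad f_p(u)=G\big(2^{-m}(i_p+\nu_pu)\big).$$
If $w_p=0$, take $f_p$ to be the constant $G(2^{-m}i_p)$ instead. If $w_p\ge1$, then $2^{-m}\nu_p\le2|J|$. By regularity, $f_p$ is then holomorphic and bounded by 17 on $|u|<4$. Cauchy's estimates give $|f_p|_2\le34$.

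We apply Lemma 2 with precision $m+\mathcal O(1)$. For constant functions, followed by rounding, it retrieves an entry of any table of $(m+2)$-bit integers. A binary search in the table $(i_p)$ finds $p$ with $\mathcal O(\log2P)$ retrievals. Two more give $i_p$ and $2^{m+1}/\nu_p$, after which $\mathcal O(m)$ units give the digits of $u$. A last application of the lemma gives $f_p(u)$.

The total size is $\mathcal O(S\log(2P)(m+(Pm^2)^{1/3})\log m)$. Here $S$, $\log2P$ and $\log m$ are $\mathcal O(\Lambda)$, and $m=\mathcal O(n\Lambda)$. ∎

**Remark:** The approximant is specified by $\mathcal O(m^2)$ bits per piece. So if $(\log K)^3\le n$, the metric entropy of $\mathcal C_k$ at accuracy $\varepsilon$ is $\mathcal O(K^2n^2)$.

### 3.2 Compositions of multivariate functions

Let $\Omega$ be the closed Euclidean unit ball of $\mathbb R^d$. Let $\mathcal A^d$ be the set of 1-Lipschitz maps $\Omega\to\Omega$ whose coordinates extend holomorphically to $\{\max_i|z_i|<3\}$ with modulus at most 10.

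**Theorem 4.** *Let $F$ be a composition of $k$ maps in $\mathcal A^d$, and suppose $\operatorname{vol}F(\Omega)\ge\rho$, where $0<\rho\le1/2$. Then a network of size $(Kn/\rho)^{C_d}$ approximates $F$ within $\varepsilon$ on $\Omega$. The constant $C_d$ depends only on $d$.*

**Remark:** Appendix A gives the proof. Theorem 8 shows that the volume condition cannot be dropped.

## 4 Lower bounds on the approximation of compositions

We first show that $\mathcal C_k$ is nearly as rich as Theorem 1 allows.

**Theorem 5.** *Let $k$ and $1/\varepsilon$ exceed an absolute constant, and let $(\log K)^3\le n$. There are $M\le K^2n$ points and $2^{\Omega(K^2n^2/\Lambda^2)}$ functions in $\mathcal C_k$, any two of which differ by more than $4\varepsilon$ at one of these points.*

**Remarks:** (i) The proof is in Appendix B. Near an endpoint, an increasing polynomial of degree about $K$ can rise within distance $K^{-2}$. We use it as a velocity field, which carries about $K^2$ short segments through this narrow window. A small perturbation writes about $n/\Lambda^2$ numbers of order $n$ bits on each segment as it passes.

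(ii) In this range the metric entropy of $\mathcal C_k$ is thus $K^2n^2$, up to a factor $\mathcal O(\Lambda^2)$. Taking $n=K$ shows that the number of pieces in Theorem 1 is optimal up to a factor $\mathcal O(\log^2K)$.

To pass to networks, we use the counting argument of Warren (1968) and Goldberg and Jerrum (1995).

**Lemma 6.** *Suppose $2^H$ functions $[0,1]\to[-1,1]$ differ pairwise by more than $4\varepsilon$ on a fixed set of $M$ points. If each is approximated within $\varepsilon$ by a network of size $N\ge1$, then $H=\mathcal O(N^2(N+\log(M/\varepsilon)))$.*

*Proof.* Fix the types of the units, in one of $2^N$ ways. There are $W\le(N+2)^2$ parameters. For each point and each activation pattern, the pre-activations and the output are polynomials of degree at most $N+1$ in the parameters.

List all these pre-activations, together with all differences between an output and a multiple of $\varepsilon$ in $[-2,2]$. The list has $\mathcal O(M2^N(N+1/\varepsilon))$ members. Their signs determine the outputs of an approximating network at the $M$ points to within $\varepsilon$. So different functions need different sign vectors.

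By Warren's bound, in the form given by Goldberg and Jerrum, $s\ge W$ polynomials of degree at most $D$ in $W$ variables have at most $(8eDs/W)^W$ sign vectors in $\{-1,0,1\}^s$. Taking logarithms proves the lemma. ∎

**Corollary 7.** *If $\varepsilon$ is below an absolute constant and $(\log K)^3\le n$, then*
$$N(k,\varepsilon)=\Omega\big(n+(Kn/\Lambda)^{2/3}\big).$$

*Proof.* The first term comes from counting pieces, as in Liang and Srikant. A network of size $N$ has at most $2^N$ affine pieces, so its error on $x^2/2\in\mathcal C_k$ is at least $4^{-N}/16$. Hence $N\ge n/2-2$, which settles the case of bounded $k$.

For large $k$, combine Theorem 5 and Lemma 6. Since $\log(M/\varepsilon)=\mathcal O(n)=\mathcal O(N)$, we get $N^3=\Omega(K^2n^2/\Lambda^2)$. ∎

The last result, proved in Appendix C, marks the limits of the phenomenon.

**Theorem 8.** *(a) If the condition $\|h'\|\le1$ in $\mathcal A$ is relaxed to $\|h'\|\le L$ for a fixed $L>1$, then for large $k$ some $k$-fold composition needs $\Omega_L(k)$ neurons at accuracy $1/5$.*

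*(b) For large $k$, some composition of $k$ maps in $\mathcal A^2$ needs $\Omega(k^{1/21})$ neurons at accuracy $1/k$.*

## 5 Conclusions

A composition of $k$ non-expansive, uniformly analytic interval maps needs exponentially fewer neurons than its length suggests. We determined that number up to powers of $\log\log(k/\varepsilon)$. We have not removed these powers, nor found the best exponent in Theorem 4.

## References

- P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- D. Chudnovsky and G. Chudnovsky. Computer algebra in the service of mathematical physics and number theory. In *Computers in Mathematics*, 1990.
- W. de Melo and S. van Strien. *One-Dimensional Dynamics*. Springer, 1993.
- W. E and Q. Wang. Exponential convergence of the deep neural network approximation for analytic functions. arXiv:1807.00297, 2018.
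- A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- E. Hille, G. Szegő and J. Tamarkin. On some generalizations of a theorem of A. Markoff. *Duke Math. J.*, 1937.
- Y. Lai, D. Sun and Y. Wang. Approximation of analytic functions by ReLU neural networks with adjustable depth and width. arXiv:2607.10589, 2026.
- S. Liang and R. Srikant. Why deep neural networks for function approximation? *ICLR*, 2017.
- T. Poggio, H. Mhaskar, L. Rosasco, B. Miranda and Q. Liao. Why and when can deep, but not shallow, networks avoid the curse of dimensionality: a review. *Int. J. Autom. Comput.*, 2017.
- A. Riekert. Deep neural network approximation of composite functions without the curse of dimensionality. arXiv:2304.05790, 2023.
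- S. Sonoda, Y. Hashimoto, I. Ishikawa and M. Ikeda. Why and when deep is better than shallow. arXiv:2505.15064, 2025 (revised 2026).
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- D. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory*, 1974.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
- D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

## Appendix A: Proof of Theorem 4

Constants here depend on $d$, and "poly" denotes a quantity bounded by $(K/\rho)^{\mathcal O(1)}$. We show that the second derivatives of the $h_t$ near the successive images have a small sum.

*Finite sets inside the images.* Let $X_t=(h_{t-1}\circ\dots\circ h_1)(\Omega)$. Since 1-Lipschitz maps do not increase volume, $\operatorname{vol}X_t\ge\rho$. By John's ellipsoid theorem, $\operatorname{conv}X_t$ contains a ball of radius $4\sigma$, where $\sigma=c_d\rho$. Call its centre $o_t$.

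Choose $B=\mathcal O(K)$ so that the Taylor polynomial $p_t$ of degree $B$ approximates $h_t$, with two derivatives, within $1/k$ on $\{\max|z_i|\le2\}$. Put $\eta=\sigma/B^2$. Fix an $\eta$-net $Z$ of $\Omega$ with poly points, and let $Y_t$ be its image in $X_t$.

Every point of $X_t$ is within $\eta$ of $Y_t$. Comparing support functions shows that $P_t=\operatorname{conv}Y_t$ contains the ball of radius $3\sigma$ about $o_t$. Let $P_t'$ be $P_t$ shrunk about $o_t$ by the factor $1-\eta$. Then $P_t'$ contains a ball of radius $\sigma$ and has distance at least $\eta\sigma$ from $\partial P_t$. Every point of $X_t$ is within $3\eta$ of $P_t'$.

Define
$$\delta_t=\max_{y,y'\in Y_t}\big(|y-y'|^2-|h_t(y)-h_t(y')|^2\big).$$
Telescoping for each pair in $Z$ gives $\sum_t\delta_t\le4|Z|^2=\text{poly}$.

*Each map is close to an isometry.* Drop the index $t$. Choose $y_0,\dots,y_d\in Y$ spanning a simplex of largest volume in $P$. The matrix with columns $y_i-y_0$ has determinant at least $\sigma^d$ in modulus, so its inverse has norm poly. Let $A$ be the linear map with $A(y_i-y_0)=h(y_i)-h(y_0)$.

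By polarization, $h$ changes each inner product $\langle y-y_0,y'-y_0\rangle$, for $y,y'\in Y$, by at most $\delta$. Therefore
$$\|A^TA-I\|\le\text{poly}\cdot\delta,\qquad |A^T(h(y)-h(y_0))-(y-y_0)|\le\text{poly}\cdot\delta\quad(y\in Y).$$
The orthogonal polar factor of $A$ is within $\|A^TA-I\|$ of $A$. So there is an isometry $R$ with $|h-R|\le\text{poly}\cdot\delta$ on $Y$.

For $x\in P'$, let $w=R^{-1}h(x)-x$. Since $h$ is 1-Lipschitz, $|x+w-y|\le|x-y|+\text{poly}\cdot\delta$ for all $y\in Y$. Squaring and using $\delta\le4$ gives $\langle w,x-y\rangle\le\text{poly}\cdot\delta$. This extends to $y\in P$ by convexity. If $w\ne0$, the choice $y=x-\eta\sigma w/|w|$ yields $|w|\le\text{poly}\cdot\delta$. Thus $|p-R|\le\text{poly}\cdot(\delta+1/k)$ on $P'$.

*Holomorphic extension.* On a convex body containing a ball of radius $\sigma$, a polynomial $q$ of degree at most $B$ satisfies $\max|\nabla q|\le(2B^2/\sigma)\max|q|$ (Wilhelmsen, 1974). Here $2B^2/\sigma=2/\eta$.

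Iterate this inequality and sum the Taylor series. The second derivatives of $p-R$ are then at most $\text{poly}\cdot(\delta+1/k)$ within complex distance $4\eta$ of $P'$. Let $\gamma_t$ be the supremum of $\|D^2h_t\|$ within complex distance $\eta$ of $X_t$. Since $R$ is affine, $\Gamma=1+\sum_t\gamma_t$ is poly.

Put $\theta=\min\{\eta/2,1/(4\Gamma)\}$. Take $x\in\Omega$ and a complex $z$ with $|z-x|<\theta$. While their orbits are within $2\theta$, step $t$ multiplies their distance by at most $1+2\theta\gamma_t$. The product of these factors is below 2. So $F$ is holomorphic and bounded by 2 within distance $\theta$ of $\Omega$.

Finally, cover $\Omega$ by poly disjoint half-open cubes of side $\theta/(4d)$. On each, a Taylor polynomial of degree $\mathcal O(n)$ has error at most $\varepsilon/2$. In coordinates rescaled to the cube, its coefficients are bounded, and the facts of Section 2.1 evaluate it within $\varepsilon/2$ using $n^{\mathcal O(1)}$ units. Step units select the cube. ∎

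## Appendix B: Proof of Theorem 5

Put $b=\lfloor K/64\rfloor$, $D=8b$ and $M=\lceil c_1b^2n/\Lambda^2\rceil$, where $c_1$ is a small absolute constant. We have $\log M=\mathcal O(\Lambda)$. The hypothesis gives $\Lambda=\mathcal O(n^{1/3})$, so $M\ge b^2$ for small $\varepsilon$.

Write $x=(2+z+z^{-1})/4$ with $|z|\ge1$. For polynomials $q$, we use Bernstein's inequality $|q(x)|\le|z|^{\deg q}\|q\|$ and Markov's inequality $\|q'\|\le2(\deg q)^2\|q\|$.

*Step 1: the velocity field.* Define a polynomial $\kappa$ of degree $2b-2$ by
$$\kappa(\sin^2\theta)=\Big(\frac{\sin b\theta}{b\sin\theta}\Big)^4.$$
On $[0,1]$ we have $0\le\kappa\le\min\{1,b^{-4}x^{-2}\}$. On $[0,b^{-2}]$ we have $\kappa\ge(2/\pi)^4>1/7$.

Hence $s(x)=\int_0^x\kappa\big/\int_0^1\kappa$ increases from 0 to 1, with $s(b^{-2})\ge1/14$ and $s(x)\le7b^2x$. With $T_D$ the Chebyshev polynomial, let
$$v(x)=s(x)^2+3x+\frac{T_D(2x-1)-1}{2D^2}.$$
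The last term vanishes at 0, and its derivative lies in $[-1,1]$. So $v$ has degree $D$, and on $[0,1]$
$$v'\ge2,\qquad 2x\le v\le\min\{5,\ 4x+49b^4x^2\},\qquad v\ge\tfrac1{200}\ \text{ for }x\ge b^{-2}. \tag{5}$$

*Step 2: high degrees from low degrees.* Let $\mathcal Lq=vq'$. We claim that every real polynomial $q$ of degree at most $e$, where $e\ge1$, can be written as $q=\sum_{i=0}^m\mathcal L^ir_i$, with
$$m\le\frac e{D-1},\qquad \deg r_i<D,\qquad \|r_i\|\le(16e)^{m+1}(100D^2)^{2e/D}\|q\|. \tag{6}$$

Define $R$ by $R^{D/2}=100D^2$, so that $R\le2$ for large $k$. Let $E$ be the filled ellipse bounded by the image of $|z|=R$, and let $\|\cdot\|_E$ be the supremum norm on it.

The polynomial $v-T_D(2x-1)/(2D^2)$ has degree at most $D/2$ and norm at most 4. Also $T_D(2x-1)=(z^D+z^{-D})/2$. Therefore
$$|v|\ge|z|^D/(8D^2)-4|z|^{D/2}\ge1\qquad(|z|\ge R).$$

If $\deg q\ge D$, divide: $q=vu+r_0$. On $|z|\ge R$, expand $q/v=\sum_j\alpha_jz^j$. Then $|\alpha_j|\le R^{-j}\|q\|_E$. The function $r_0/v$ vanishes at infinity, and $u$ is invariant under $z\mapsto1/z$. Hence
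$$u=\alpha_0+\sum_{j\ge1}\alpha_j(z^j+z^{-j}),\qquad \|u\|_E\le3e\|q\|_E.$$

Let $q_1=\int_0^xu$. Then $q=r_0+\mathcal Lq_1$ and $\deg q_1=\deg q-(D-1)$. Since $|x|\le2$ on $E$ and $\|v\|\le5$,
$$\|q_1\|_E\le6e\|q\|_E,\qquad \|r_0\|\le16e\|q\|_E.$$
Repeat until the degree is below $D$. Together with $\|q\|_E\le R^e\|q\|$, this gives (6).

*Step 3: a sharp threshold.* Put $\Delta=1/(20M)$, $x_-=b^{-2}$ and $x_+=x_-+\Delta/200$. Let $y_*$ and $\delta$ be the midpoint and half-length of $[\sqrt{x_-},\sqrt{x_+}]$. Since $M\ge b^2$, we have $\delta=\Omega(b/M)$.

We use the standard polynomial approximation of a step (see, e.g., Gilyén et al., 2019). For $0<\delta,\eta<1/2$, there is a polynomial $\psi:[-2,2]\to[0,1]$ of degree $\mathcal O(\delta^{-1}\log(1/\eta))$ that is within $\eta$ of $\mathbb I\{y\ge0\}$ for $\delta\le|y|\le2$.

Take $\eta=1/(8M)$ and define a polynomial $q$ by
$$q(y^2)=\psi(y-y_*)+\psi(-y-y_*).$$
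It has degree $\mathcal O(M\log M/b)$ and $\|q\|\le2$. It is within $1/(4M)$ of 0 on $[0,x_-]$, and within $1/(4M)$ of 1 on $[x_+,1]$. Let $r_0,\dots,r_m$ be the polynomials given by (6), so that $m=\mathcal O(M\log M/b^2)$.

*Step 4: the compositions.* Let $\chi$ be the $(m+2)$-fold convolution of the uniform density on $[0,\Delta/(m+2)]$. It is a $C^m$ probability density supported on $[0,\Delta]$, with $|\chi^{(i)}|\le(2(m+2)/\Delta)^{i+1}$ for $i\le m$. Put $\chi_j(t)=\chi(t-(2j-2)\Delta)$. For $a\in\mathbb R^M$, define
$$p_t(x)=\sum_{j=1}^Ma_j\sum_{i=0}^m\chi_j^{(i)}(t)\,r_i(x).$$
By (6) and Markov's inequality,
$$\|p_t\|+\|\partial_xp_t\|\le2^{\mathcal O(M\log^2M/b^2)}\|a\|_\infty\le\varepsilon^{-1/8}\|a\|_\infty,$$
once $c_1$ is small enough.

Let each $a_j$ range over the multiples of $\varepsilon^{7/8}$ in $[0,\varepsilon^{3/4}]$. This gives at least $2^{Mn/8}$ vectors, and for all of them $\|p_t\|+\|\partial_xp_t\|\le\varepsilon^{5/8}$. With $T=1/10$, define $F_a(x)=Y_T$, where
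$$\dot Y_t=-v(Y_t)\big(1+p_t(Y_t)\big),\qquad Y_0=x.$$

To see that $F_a\in\mathcal C_k$, divide $[0,T]$ into $k$ equal intervals, and let $h$ be the flow map over one of them. By (5), the polynomial $v(1+p_t)$ vanishes at 0 and increases on $[0,1]$. So $h$ preserves $[0,1]$, and $0<h'\le1$ there.

This polynomial has degree below $2D$ and norm at most 10. Within distance 3 of $[0,1]$ we have $|z|\le16$, so its modulus there is at most $10\cdot16^{2D}\le10k$. A complex trajectory starting at distance less than 2 from $[0,1]$ therefore moves by at most 1 in time $T/k$. Cauchy's estimates for $h(x)-x$ give $\|h^{(i)}\|\le i!$ for $i\ge2$. Thus $h\in\mathcal A$.

*Step 5: separation.* We linearize along trajectories, as is customary in control theory. Let $X_t$ be the trajectory from $x>0$ for $a=0$, and let $\tau$ be an antiderivative of $1/v$ on $(0,1]$. Then
$$\tau(X_t)-\tau(Y_t)=\int_0^tp_{t'}(Y_{t'})\,dt'.$$
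Since $v\le5$, this gives $|X_t-Y_t|\le5\varepsilon^{5/8}$. Replacing $Y$ by $X$ in the integral therefore costs $\mathcal O(\varepsilon^{5/4})$.

For any polynomial $r$ we have $\frac d{dt}r(X_t)=-(\mathcal Lr)(X_t)$. Integrating by parts and using $q=\sum_i\mathcal L^ir_i$, we obtain
$$\tau(X_T)-\tau(F_a(x))=\sum_{j=1}^Ma_j\int_0^T\chi_j(t)\,q(X_t)\,dt+\mathcal O(\varepsilon^{5/4}). \tag{7}$$

For $1\le l\le M$, let $x_l$ be the starting point with $X_{2l\Delta}=x_-$. It exists in $[x_-,x_-+1/2]$ because $v\le5$. By (5), its trajectory satisfies $X_t\ge x_+$ for $t\le(2l-1)\Delta$, and $X_t\le x_-$ for $t\ge2l\Delta$. So at $x_l$, the $j$th integral in (7) is within $1/(4M)$ of $\mathbb I\{j\le l\}$.

Let $a\ne a'$. Some partial sum $\sum_{j\le l}(a_j-a_j')$ has modulus at least $\|a-a'\|_\infty/2$. For this $l$,
$$|\tau(F_a(x_l))-\tau(F_{a'}(x_l))|\ge\tfrac14\|a-a'\|_\infty-\mathcal O(\varepsilon^{5/4})\ge\tfrac15\varepsilon^{7/8}.$$

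It remains to undo the change of variable $\tau$. By (5), $w=1/Y_t$ satisfies $\dot w\le8w+98b^4$ and $w(0)\le b^2$. Both values $F_a(x_l)$ and $F_{a'}(x_l)$ are therefore $\Omega(b^{-4})$, and $v=\Omega(b^{-4})$ between them. Since $b\le2^{n^{1/3}}$,
$$|F_a(x_l)-F_{a'}(x_l)|=\Omega(b^{-4}\varepsilon^{7/8})>4\varepsilon$$
for small $\varepsilon$. Finally, $Mn/8=\Omega(K^2n^2/\Lambda^2)$. ∎

## Appendix C: Proof of Theorem 8

In both parts we pad with identity maps to reach exactly $k$ components.

(a) This is the oscillation argument of Telgarsky (2016). We may assume $L\le2$. The maps $f(x)=(x-1/4)^2/2$ and $g(x)=x+(L-1)x(1-x)$ are admissible. Choose $j=j(L)$ with $g^{\circ j}(1/32)\ge1/2$. Under $g^{\circ j}\circ f$, the images of both $[0,1/4]$ and $[1/4,1/2]$ contain $[0,1/2]$.

The $i$th iterate of this map thus has $2^i$ intervals with disjoint interiors whose images contain $[0,1/2]$. A $1/5$-approximation has total variation at least $2^i/10$. If it is a network of size $N$, it has at most $2^N$ affine pieces and bounded values, so its variation is $\mathcal O(2^N)$. Take $i=\lfloor k/(j+1)\rfloor$.

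(b) Let $M$ be the largest integer with $M(16M^6+2)\le k$. Put
$$\delta=1/M,\qquad \theta=(1-\delta)(1-2\delta),\qquad a_j=\theta^{j-1}(j-\tfrac12)/M.$$
Note that $\theta^M=\Omega(1)$. Given $\beta\in\{0,1\}^M$, perform $M$ rounds. Round $j$ applies, in order:

1. the map $(x,y)\mapsto((1-2\delta)x,\ \delta(x-a_j))$;
2. $16M^6$ copies of $(x,y)\mapsto\big(x,\ y/\sqrt{1+y^2/16}\big)$;
3. the map $(x,y)\mapsto((1-\delta)x+\beta_j\delta y,\ 0)$.

All these maps lie in $\mathcal A^2$. The second group acts on $y$ as $y/\sqrt{1+M^6y^2}$. With $\varsigma(t)=t/\sqrt{1+t^2}$, the round therefore acts on the first coordinate as
$$x\mapsto\theta x+\beta_jM^{-4}\varsigma\big(M^2(x-a_j)\big).$$

Start from $(i/M,0)$, where $0\le i\le M$. Before round $j$ the first coordinate is $\theta^{j-1}i/M+\mathcal O(M^{-3})$. So the value of $\varsigma$ in that round is $\operatorname{sign}(i-j+\frac12)+\mathcal O(M^{-2})$. The final first coordinate $F_\beta$ satisfies
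$$F_\beta\Big(\frac jM\Big)-F_\beta\Big(\frac{j-1}M\Big)=\frac{\theta^M}M+2\theta^{M-j}M^{-4}\beta_j+\mathcal O(M^{-5}).$$

The $2^M$ functions $F_\beta$ thus differ pairwise by $\Omega(M^{-4})>4/k$ on $M+1$ points. Lemma 6, applied on the segment $[0,1]\times\{0\}$, gives $N=\Omega(M^{1/3})=\Omega(k^{1/21})$. ∎
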